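# Oligopoly Dynamic Pricing: Short Proofs and Corrections for Demand Learning under Collusion

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider repeated price competition among sellers with distinct marginal costs and limit-of-means payoffs. The demand model is one of finitely many, distinguishable at the colluding prices. Zhai and Zhao stated without proof that their strategy, Demand Learning under Collusion (DLC), is subgame-perfect and Pareto-efficient and has bounded regret. The first two claims are false as stated, and we give a short proof of what is true. The regret is always bounded. With a vanishing undercut in the punishment, DLC is subgame-perfect exactly when no cycle of price declarations is profitable. It is Pareto-efficient exactly in a state whose colluding price equals the price cap. We then give a modified strategy that has all three properties under the original assumptions, with regret measured against the original benchmark.**

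***Index Terms*—Dynamic pricing, collusion, subgame-perfect equilibrium, Pareto efficiency, regret.**

## I. Introduction

### A. Oligopoly Dynamic Pricing

We consider several sellers who repeatedly post prices for one product without knowing its demand model. Prices are public and sales are private. In the DLC strategy of Zhai and Zhao [1], the seller with the lowest cost estimates the demand model and periodically declares a price, which the colluding sellers then match. The main result of [1], its Theorem 2, asserts that DLC is a subgame-perfect equilibrium, is Pareto-efficient, and has bounded regret.

That theorem cannot be proved at full strength, because it is false. Under the assumptions of [1], with at least two sellers and two demand models, we establish the following.

- **Regret.** The claim holds as stated, with an explicit constant (Theorem 1).
- **Equilibrium.** For every epoch length, there is an instance in which DLC is not even a Nash equilibrium (Sec. VI). If the undercut in its punishment tends to zero, DLC is subgame-perfect if and only if a finite list of inequalities holds. These hold for all long enough epochs when the optimal colluding prices are unique (Theorem 1).
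- **Efficiency.** The claim fails in every instance (Corollary 1). When the optimal colluding price is unique, it does hold relative to profiles in which the market is always shared at a common price (Theorem 1).

Theorem 2 then recovers all three properties, with no added assumption, for a strategy in which the sellers take turns. In every state it gives every seller at least its DLC payoff.

The proofs are short because learning and incentives can be separated. One application of Markov's inequality handles the learning. The incentive problem in DLC then reduces to bounding the weight of a walk on a finite graph.

### B. Related Work

The proof is omitted in [1], and we know of no published one. The closest argument is the bounded-regret proof of Tehrani, Zhai and Zhao [2] for a single seller, which groups log-likelihood ratios by price and applies Hoeffding's inequality. We use the classical Bhattacharyya bound [3] instead. It applies directly to adaptively chosen prices and needs no conditioning on the price sequence.

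Trigger strategies are due to Friedman [4], and their use with limit-of-means payoffs follows Aumann and Shapley [5]. Decomposing a walk into cycles is standard in mean-payoff problems [6]. The inefficiency of sharing a market at one price when costs differ, and the gain from taking turns, are known from the study of asymmetric cartels [7], [8]. Alternating experiments, reports and play is a familiar device in folk theorems with private learning [9], [10]. Our modified strategy combines these last two ideas. None of the cited results is needed in the proofs.

## II. Preliminaries

A state $\omega\in\{1,\dots,M\}$ is fixed and unknown to the $N$ players. Each player observes all past actions and its own private signals. The payoff of player $i$ under a strategy profile $\sigma$ is

$$U_i^{(\omega)}(\sigma)=\mathbb E\Big[\liminf_{T\to\infty}\frac1T\sum_{t=1}^T u_i^{(\omega)}(a^t(\sigma))\Big],$$

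where $a^t(\sigma)$ is the action profile in slot $t$ and $u_i^{(\omega)}$ is the one-shot payoff.

**Definition 1.** A profile is a *Nash equilibrium* if no player gains by deviating in any state. It is *subgame-perfect* if, in every state, this remains true after every history that some choice of actions can produce in that state.

**Definition 2.** A profile *dominates* another in state $\omega$ if it gives every player at least as much and some player more. A profile is *Pareto-efficient in state $\omega$* if no profile dominates it there. It is *Pareto-efficient* if this holds in every state.

## III. Problem Formulation

There are $N\ge2$ sellers with marginal costs $c_1<\dots<c_N$, and $M\ge 2$ demand models $\rho^{(\omega)}:[c_1,p_u]\to[0,1]$. In each slot, seller $i$ posts a price in $[c_i,p_u]$. Suppose that $k$ sellers post the lowest price $p$. Each of them privately observes a sale with probability $\rho^{(\omega)}(p)/k$ and has one-shot payoff $r^{(\omega)}(p,c_i)/k$, where

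$$r^{(\omega)}(p,c)=(p-c)\rho^{(\omega)}(p).$$

The other sellers earn zero. The following assumptions are those of [1].

**(A1)** Each $\rho^{(\omega)}$ is continuously differentiable and strictly decreasing. The function $r^{(\omega)}(\cdot,c)$ has a unique maximizer $p^{(\omega)}(c)$ on $[c,p_u]$ and is strictly increasing up to it.

**(A2)** $p^{(\omega)}(c_1)>c_N$ for every $\omega$.

A third assumption from [1] appears in Sec. V. We drop the superscript for the true state $\omega$. We write $\pi_i=r(p(c_i),c_i)>0$ for the monopoly profit of seller $i$. The total profit in any slot lies in $[0,\pi_1]$.

## IV. Oligopoly Dynamic Pricing under Known Demand Model

For $p\in(c_1,p_u]$, let $k(p)$ be the number of sellers with cost below $p$. Let $a(p)$ be the action profile in which these sellers post $p$ and the others post $p_u$. (The price of the excluded sellers is left open in [1].) Under $a(p)$, seller $i$ earns

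$$x_i(p)=g(p)\varphi_i(p),\qquad g(p)=\frac{r(p,c_1)}{k(p)},\qquad \varphi_i(p)=\frac{(p-c_i)^+}{p-c_1}. \tag{1}$$

Each $\varphi_i$ is continuous and nondecreasing with values in $[0,1]$, and $x_1=g$.

The colluding price $q_\omega$, denoted $\hat p^{(\omega)}$ in [1], is a maximizer of $g$. By (A1) and (A2), it lies in $\{c_2,\dots,c_N,p(c_1)\}$. Put $K_\omega=k(q_\omega)$ and $v=g(q_\omega)$. The benchmark $\sigma_C$ of [1] plays $a(q_\omega)$ in every slot on its equilibrium path.

Deviations are punished by a *price war*, in which each seller $j\ge2$ posts $c_j$ and seller 1 posts $c_2-\epsilon_t$ in slot $t$. Here $\epsilon_t=\epsilon/t$ and $0<\epsilon<\min\{c_2-c_1,\,p_u-c_N\}$. This is how we read the arbitrarily small undercut of [1]. A fixed undercut is never subgame-perfect, since seller 1 would gain by halving it.

A *trigger profile* specifies which prices are permitted after each history of prices, and prescribes only permitted ones. The first price that is not permitted, called a *violation*, starts a permanent price war. Let $w_1=g(c_2)\le v$ and $w_j=0$ for $j\ge2$.

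**Lemma 1.** *A trigger profile is subgame-perfect if, in each state, there are numbers $V_i\ge w_i$ such that the following hold almost surely after every violation-free history.*

1. *If nobody deviates, the average payoff of each seller $i$ tends to $V_i$.*
2. *If seller $i$ alone deviates and never commits a violation, its average payoff has upper limit at most $V_i$.*

*Proof.* When its rivals post their price-war prices, seller $i$ earns at most $w_i$ in a slot. Its own price-war price earns $w_i$ in the limit. So the permanent price war is an equilibrium after any history. Before a violation, a deviation yields at most $w_i\le V_i$ on paths where a violation eventually occurs, and at most $V_i$ on the other paths. ∎

Now let $y_i=\pi_i/K_\omega$ for $i\le K_\omega$, and $y_i=0$ otherwise. These are the payoffs when the colluding sellers take turns as monopolists.

**Lemma 2.** *No profile dominates the payoff vector $y$. Moreover, $y_i\ge x_i(q_\omega)$ for all $i$, with equality for all $i$ if and only if $q_\omega=p_u$.*

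*Proof.* In any slot, $u_i/\pi_i$ is at most the market share of seller $i$. Hence every profile satisfies $\sum_iU_i/\pi_i\le1$. Since $y$ attains equality, it is undominated.

Write $q=q_\omega$. Clearly $y_i\ge x_i(q)$, with equality for all $i$ exactly when $q$ is the monopoly price of every seller $i\le K_\omega$. There are three cases.

- If $q\le c_N$, then $q\ne p(c_1)$ by (A2).
- If $q=p(c_1)<p_u$, then $K_\omega=N$, and the first-order condition gives $\rho'(q)=-\rho(q)/(q-c_1)<0$. So $\partial_p r(q,c_2)=(c_1-c_2)\rho'(q)>0$, and $q\neq p(c_2)$.
- If $q=p(c_1)=p_u$, then $q$ maximizes both factors of $r(p,c_i)=r(p,c_1)\varphi_i(p)$ on $[c_i,p_u]$, for every $i$. ∎

## V. Oligopoly Dynamic Pricing under Unknown Demand Model

The regret of a profile $\sigma$ is its cumulative loss of total profit relative to $\sigma_C$:

$$R_\sigma=\sum_{t=1}^\infty\sum_{i=1}^N\mathbb E\big[x_i(q_\omega)-u_i(a^t(\sigma))\big].$$

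As in [1], *bounded regret* means that $R_\sigma\le C$ for a constant $C$, and we make one more assumption.

**(A3)** $q_1<\dots<q_M$, and $\rho^{(\alpha)}(q_\gamma)\ne\rho^{(\beta)}(q_\gamma)$ for all $\gamma$ and all $\alpha\neq\beta$.

### A. Learning the Demand Model

A *sample* is the observation of a colluding seller in a slot where some $a(q_\gamma)$ is played. In state $\alpha$ it has a Bernoulli law $P_{\alpha\gamma}$ with mean $\rho^{(\alpha)}(q_\gamma)/K_\gamma$. By (A3) and the Cauchy–Schwarz inequality,

$$\lambda=\max_{\gamma,\ \alpha\ne\beta}\ \sum_{o\in\{0,1\}}\sqrt{P_{\alpha\gamma}(o)P_{\beta\gamma}(o)}<1 .$$

A seller's *estimate* is the state that maximizes the likelihood of the samples it has collected, with ties going to the lowest index. The choice of sampled slots and their prices may depend on the past in any way.

**Lemma 3.** *After any history, the probability that a seller collects $n$ further samples and then holds a wrong estimate is at most $A\lambda^n$. Here $A<\infty$ depends on the history, and $A=M-1$ at the start. In particular, almost surely only finitely many samples are followed by a wrong estimate.*

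*Proof.* Let $L_\beta$ be the likelihood of state $\beta$. After $n$ further samples, put

$$S_n=\sum_{\beta\ne\omega}\sqrt{L_\beta/L_\omega},$$

and put $S_n=0$ if they are never collected. Given the past and the current prices, a new sample multiplies each term by a factor with mean $\sum_o\sqrt{P_{\omega\gamma}(o)P_{\beta\gamma}(o)}\le\lambda$. Thus $\mathbb E S_n\le S_0\lambda^n$. A wrong estimate forces $S_n\ge1$, so Markov's inequality gives the bound with $A=S_0$. The last claim follows from the Borel–Cantelli lemma. ∎

### B. Demand Learning under Collusion

DLC divides time into epochs of length $l\ge2$. Set $\alpha_0=1$. Epoch $n$ has two parts.

- *One declaration slot.* Seller 1 posts $q_{\alpha_n}$, where $\alpha_n$ is its estimate from all earlier cooperation slots. The other sellers post their prices from $a(q_{\alpha_{n-1}})$.
- *$l-1$ cooperation slots.* The sellers play $a(q_{\alpha_n})$.

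Because the estimate is private, seller 1 is permitted to declare any of $q_1,\dots,q_M$. Every other departure from the prescribed prices is a violation. Let $d(\alpha,\beta)$ be the payoff of seller 1 in a declaration slot where it declares $\beta$ after $\alpha$.

**Theorem 1.** *Under (A1)–(A3), DLC has the following properties.*

**(a) Regret.** *For every $l\ge2$ and every state,*

$$|R_{\rm DLC}|\le\frac{(l+1)(M-1)\,\pi_1}{1-\lambda^{l-1}} .$$

**(b) Equilibrium.** *DLC is subgame-perfect if, in every state, every cycle of distinct declarations $\beta_1,\dots,\beta_m$, with $\beta_0=\beta_m$, satisfies*

$$\sum_{j=1}^m\big[d(\beta_{j-1},\beta_j)+(l-1)g(q_{\beta_j})\big]\le m\,l\,v. \tag{2}$$

*Otherwise it is not a Nash equilibrium. Condition (2) holds in state $\omega$ whenever $(l-1)\Delta\ge2\pi_1$, where $\Delta=v-\max_{\beta\ne\omega}g(q_\beta)$.*

**(c) Efficiency.** *The payoffs of DLC are $x_i(q_\omega)$. If $q_\omega$ is the only maximizer of $g$, then DLC is not dominated in state $\omega$ by any profile that plays some $a(p)$ in every slot.*

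*Proof.* (a) By Lemma 3,

$$\Pr(\alpha_n\ne\omega)\le(M-1)\lambda^{(l-1)(n-1)}.$$

A slot differs from $a(q_\omega)$ only if it lies in an epoch with a wrong declaration or immediately follows one. (The first slot is covered because $\alpha_0=\alpha_1$.) So each wrong declaration changes the total profit by at most $(l+1)\pi_1$. Summing over $n$ gives the bound.

(b) We apply Lemma 1 with $V_i=x_i(q_\omega)\ge w_i$. By Lemma 3, after any violation-free history, play under DLC is almost surely $a(q_\omega)$ from some slot on. This gives condition 1, and also the payoffs stated in (c). It gives condition 2 for $i\ge2$ as well, since these sellers have only one permitted price in each slot.

Without a violation, seller 1 can only choose its sequence of declarations. This sequence is a walk on $\{1,\dots,M\}$, in which a step from $\alpha$ to $\beta$ earns $d(\alpha,\beta)+(l-1)g(q_\beta)$. Any finite walk splits into simple cycles and fewer than $M$ remaining steps. Under (2), therefore, $n$ epochs earn at most $nlv+O(1)$, which gives condition 2. If (2) fails, seller 1 earns more than $v$ by repeating the offending cycle forever.

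For the last claim, a cycle with $m=1$ earns $l\,g(q_{\beta_1})\le lv$. If $m\ge2$, at least half of the $\beta_j$ differ from $\omega$. The left side of (2) is then at most $m[\pi_1+(l-1)(v-\Delta/2)]\le mlv$.

(c) The function $g$ is upper semicontinuous and tends to $0$ as $p\downarrow c_1$. It is therefore bounded away from $v$ outside any neighborhood of its unique maximizer $q_\omega$. Fix $i$ and $\eta>0$. By (1), we have $x_i(p)\le v\varphi_i(p)\le x_i(q_\omega)+\eta$ near $q_\omega$, and $x_i(p)\le v$ everywhere. Hence, for a large enough constant $B$,

$$x_i(p)+Bg(p)\le x_i(q_\omega)+\eta+Bv\qquad\text{for all }p.$$

Averaging over time gives $U_i+BU_1\le x_i(q_\omega)+\eta+Bv$. Thus $U_1\ge v$ forces $U_i\le x_i(q_\omega)+\eta$, for every $i$ and every $\eta>0$. ∎

**Remark.** A small change secures (2) for every $l\ge2$. Fix distinct prices $z_1,\dots,z_M$ in $(c_1,c_2)$, and let seller 1 announce a *change* of declaration to $\beta$ by posting $z_\beta$. Then $d(\alpha,\beta)\le w_1\le v$ for $\alpha\ne\beta$, so no step earns more than $lv$. The proof above applies unchanged.

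### C. Demand Learning under Rotation

Full efficiency requires the colluding sellers to take turns. Seller 1 might then misreport the state to get more turns, so we let seller 2 check its report. We call the resulting trigger profile Demand Learning under Rotation (DLR). Its epoch $n$ has three parts.

- *One test slot.* The sellers play $a(q_M)$. Since $q_M>q_1\ge c_2$, sellers 1 and 2 each obtain a sample.
- *One declaration slot.* Sellers 1 and 2 each post $q_\alpha$, where $\alpha$ is that seller's own estimate from the test slots. The others post $p_u$.
- *$n$ cooperation slots.* If the two declarations differ, the sellers post their price-war prices in these $n$ slots. If both equal $\alpha$ and $q_\alpha=p_u$, they play $a(p_u)$. If both equal $\alpha$ and $q_\alpha<p_u$, sellers $1,\dots,K_\alpha$ take turns cyclically. On its turn, seller $i$ posts $\min\{p^{(\alpha)}(c_i),\,p_u-\epsilon_t\}$ and all others post $p_u$.

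Sellers 1 and 2 are permitted to declare any of $q_1,\dots,q_M$. Every other departure is a violation.

**Theorem 2.** *Under (A1)–(A3), DLR has the following properties.*

- *DLR is a subgame-perfect Nash equilibrium.*
- *DLR is Pareto-efficient, with payoffs $y$.*
- *DLR has bounded regret in every state.*

*Proof.* Call an epoch *correct* if both declarations equal $\omega$. In the cooperation slots of a correct epoch $n$, seller $i$ earns $ny_i+o(n)$. If the declarations differ, it earns at most $nw_i\le ny_i$ in these slots. Test and declaration slots have density zero, and each epoch is a vanishing fraction of the elapsed time. So the cooperation slots of complete epochs determine the long-run averages.

Start from any violation-free history. If nobody deviates, Lemma 3 shows that almost surely all but finitely many epochs are correct, so the average payoffs tend to $y$. If one seller deviates without a violation, at least one of sellers 1 and 2 still declares its estimate. By Lemma 3, almost surely every late epoch is then either correct or has differing declarations. The deviator thus averages at most $y_i$. Lemma 1 with $V=y$ gives subgame perfection, and Lemma 2 gives Pareto efficiency.

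It remains to bound the regret. If $q_\omega<p_u$, then $\sum_iy_i>\sum_ix_i(q_\omega)$ by Lemma 2. By bounded convergence, the partial sums of $R_{\rm DLR}$ tend to $-\infty$, so they are bounded above. If $q_\omega=p_u$, then $\omega=M$, and every slot of a correct epoch plays $a(p_u)$, exactly as $\sigma_C$ does. Lemma 3 then gives

$$|R_{\rm DLR}|\le2(M-1)\,\pi_1\sum_{n\ge1}(n+2)\lambda^n<\infty. \qquad ∎$$

The benchmark here is $\sigma_C$, as in [1]. We do not claim bounded regret relative to rotation under a known demand model.

**Corollary 1.** *Under (A1)–(A3), DLC is Pareto-efficient in state $\omega$ if and only if $q_\omega=p_u$. In particular, it is never Pareto-efficient in state 1.*

*Proof.* The payoffs of DLC are $x_i(q_\omega)$ and those of DLR are $y_i$. Apply Lemma 2, and note that $q_1<q_2\le p_u$. ∎

DLR is itself an equilibrium and is at least as good for every seller in every state. The efficiency claim of [1] therefore also fails if DLC is compared only with other equilibria.

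## VI. Numerical Example

We show that (2) can fail for any given $l\ge2$. Take $N=3$, $M=2$, costs $(0,\frac1{20},\frac1{10})$, $p_u=1$ and $\delta=1/l$. Let

$$\rho^{(1)}(p)=1-p,\qquad \rho^{(2)}(p)=b(1+\delta-p),\qquad \frac{1-\delta}{1+\delta}<b<\frac1{1+2\delta}.$$

Assumptions (A1) and (A2) hold. In state 2, colluding with both rivals gives seller 1 the payoff $b(1+\delta)^2/12$, while each smaller collusion gives less than $b(1+\delta)/20$. The same comparison, with $b=1$ and $\delta=0$, applies to state 1. So $K_1=K_2=3$, $q_1=\frac12$ and $q_2=\frac{1+\delta}2$. The bounds on $b$ say that $\rho^{(2)}(q_1)<\rho^{(1)}(q_1)$ and $\rho^{(2)}(q_2)>\rho^{(1)}(q_2)$, so (A3) holds.

Let the state be 1, so that $v=\frac1{12}$, and let seller 1 declare $1,2,1,2,\dots$. Each downward declaration undercuts both rivals and earns $\frac14$. Each upward declaration earns nothing. Two consecutive epochs therefore earn

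$$\frac14+(l-1)\,\frac{2-\delta^2}{12}=\frac{2l+1-(l-1)\delta^2}{12}>2lv .$$

Hence DLC is not a Nash equilibrium.

Monitoring the declarations more closely does not help. The product

$$\prod_{\gamma=1}^2\frac{3-\rho^{(2)}(q_\gamma)}{3-\rho^{(1)}(q_\gamma)}$$

is above 1 at the lower endpoint for $b$ and below 1 at the upper endpoint, so it equals 1 for some admissible $b$. For this $b$, an honest seller 1 that makes no sales also declares $1,2,1,2,\dots$. Any rule that punishes this price sequence must punish honest play with positive probability.

The example also illustrates Corollary 1. In state 1, the payoffs are $(400,360,320)/4800$ under DLC and $(400,361,324)/4800$ under DLR.

## VII. Conclusion

We determined which parts of the main theorem of [1] are true under its assumptions. DLC always has bounded regret. With a vanishing undercut in the punishment, it is subgame-perfect exactly under the cycle condition (2). It is Pareto-efficient only in a state whose colluding price is the price cap. When the sellers take turns and a second seller checks the declarations, all three properties hold, with regret measured against the same benchmark.
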